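# Quasimonotone Variational Inequalities: A Direct Proof of Qualitative Stability

Claude

*Autonomous unpublished manuscript*

Ait Mansour and Aussel proved that the star-solution map of a perturbed Stampacchia variational inequality has a closed graph. Their theorem concerns convex constraint sets with nonempty interior that vary continuously in the sense of Mosco, and quasimonotone, locally upper sign-continuous operators that satisfy a lower semicontinuity condition at interior points.

We give a short, self-contained proof of this theorem. It tests the operator at a single interior point, and an elementary least-squares argument replaces Sion's minimax theorem.

*Keywords:* Quasimonotone variational inequality, stability, star-solution, upper sign-continuity, Mosco convergence

*Mathematics Subject Classification:* Primary 49J40; Secondary 49K40

## 1. Introduction

Given a real Banach space $X$, metrizable parameter spaces $\Lambda$ and $U$, and set-valued maps $T:X\times\Lambda\to2^{X^*}$ and $K:U\to2^X$, we study the problem

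$$(P_{\lambda,\mu})\qquad\text{find } x\in K(\mu)\text{ and } x^*\in T(x,\lambda)\text{ with }\langle x^*,y-x\rangle\ge0\ \text{ for all } y\in K(\mu).$$

A solution $x$ is a *star-solution* if $x^*$ can be chosen nonzero. We write $S^*(\lambda,\mu)$ for the set of star-solutions.

Qualitative stability asks whether solutions of nearby problems can accumulate only at solutions of the limit problem. For monotone operators the question goes back to Mosco [10]. For star-solutions of quasimonotone problems, Ait Mansour and Aussel [1, Theorem 4.2] answered it under the assumptions recalled in Theorem 4.1 below. Later variants treat quasivariational inequalities [3], sign-continuous operators [4], inequalities of Ky Fan type [7] and product sets [2].

The proof in [1] first develops a variant of Mosco convergence and introduces an auxiliary solution map. It shows that a limit of auxiliary solutions satisfies a Minty inequality along segments, and deduces that the limit is again an auxiliary solution. It then applies Sion's minimax theorem [11] in a neighbourhood of the limit and extends the resulting inequality to the whole constraint set.

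We separate first. If the limit is not a star-solution, an elementary lemma gives one direction that witnesses the failure, and sign-continuity gives one interior point in that direction. Carrying this point back to a nearby problem forces the multiplier of that problem to vanish. The auxiliary convergence, the auxiliary solution map and the local-to-global extension are no longer needed. No minimax or Hahn–Banach theorem is invoked, and no result of [1] is used.

Section 2 collects the definitions and Section 3 proves the lemma. Section 4 proves the closedness theorem and recovers the other semicontinuity results of [1, Section 4] from the same argument. Section 5 shows that the finite-dimensional separation statement behind the lemma is itself a special case of the theorem.

## 2. Preliminaries

We write $]x,y]=\{(1-t)x+ty:0<t\le1\}$, and define $]x,y[$ similarly. For a convex set $C\subset X$ we use the elementary fact

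$$x\in C,\quad y\in\operatorname{int}(C)\quad\Longrightarrow\quad ]x,y]\subset\operatorname{int}(C).\tag{1}$$

In particular $\operatorname{int}(C)$ is convex, and it is dense in $C$ when it is nonempty.

An operator $T:C\to2^{X^*}$ is called

- *quasimonotone* on $C$ if, for all $x,y\in C$, $x^*\in T(x)$ and $y^*\in T(y)$,
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0;$$

- *upper sign-continuous* on $C$ if its values are nonempty and, for all $x,y\in C$,
$$\Big(\inf_{u^*\in T(u)}\langle u^*,y-x\rangle\ge0\ \text{ for all }u\in\,]x,y[\Big)\ \Longrightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0;$$

- *locally upper sign-continuous* on $C$ if, for each $x\in C$, there are a ball $V$ centred at $x$ and an upper sign-continuous map $\Phi:V\cap C\to2^{X^*}$ with nonempty convex $w^*$-compact values such that $\Phi(v)\subset T(v)\setminus\{0\}$ for all $v\in V\cap C$.

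The last two notions are taken from [5] and [1]. Using balls instead of arbitrary neighbourhoods changes nothing, since $\Phi$ can be restricted.

Sets $C_n$ *Mosco converge* to $C$ if every weak limit of points $x_k\in C_{n_k}$, taken along a subsequence, lies in $C$, and $\operatorname{dist}(u,C_n)\to0$ for every $u\in C$. A set-valued map is *closed* if its graph is closed. Here $X$ carries the norm topology, so sequences suffice to test closedness.

## 3. A separation lemma

The following statement is classical. It is a special case of the minimax theorems of Kneser [8] and Fan [6]. The proof is the nearest-point argument of von Neumann and Morgenstern [13], applied after passing to a finite subcover.

**Lemma 3.1.** *Let $C\subset X$ be convex and let $A\subset X^*$ be nonempty, convex and $w^*$-compact. If each $a\in A$ is negative at some point of $C$, then there is a point of $C$ at which every $a\in A$ is negative.*

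**Proof.** The $w^*$-open sets $\{a:\langle a,v\rangle<0\}$, $v\in C$, cover $A$. Let $v_1,\dots,v_m$ give a finite subcover. The $w^*$-continuous function
$$F(a)=\sum_{i=1}^m\big(\min\{\langle a,v_i\rangle,0\}\big)^2$$
is then positive on $A$. Let $b$ minimize $F$ over $A$, and put $w_i=-\min\{\langle b,v_i\rangle,0\}\ge0$.

For $a\in A$, the derivative of $t\mapsto F(b+t(a-b))$ at $0$ equals $-2\sum_i w_i\langle a-b,v_i\rangle$, and it is nonnegative by minimality. Hence
$$\sum_i w_i\langle a,v_i\rangle\le\sum_i w_i\langle b,v_i\rangle=-F(b)<0.$$
The point $\sum_i w_iv_i/\sum_i w_i\in C$ has the required property. $\square$

## 4. Semicontinuity of the solution map

### 4.1. Closedness and upper semicontinuity

The next theorem is [1, Theorem 4.2], without its assumption that the solution sets are nonempty.

The individual devices in the proof are known. Testing along a segment is Minty's idea [9], adapted to upper sign-continuous quasimonotone operators by Aussel and Hadjisavvas [5]. Approximating an interior point by interior points of the perturbed sets comes from [1]. Our contribution is the shorter route through them. We know of no shorter proof, but our line-by-line comparison is with [1] only, and not with the variants in [2, 3, 4, 7].

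**Theorem 4.1.** *Assume the following.*

*i) Each $K(\mu)$ is convex and has nonempty interior.*

*ii) For each $(\lambda,\mu)$, the operator $T(\cdot,\lambda)$ is quasimonotone and locally upper sign-continuous on $K(\mu)$.*

*iii) Whenever $(\lambda_n,\mu_n)\to(\lambda,\mu)$, $\ \operatorname{int}(K(\mu_n))\ni y_n\to y\in\operatorname{int}(K(\mu))$ and $K(\mu_n)\ni z_n\to z\in K(\mu)$, one has*
$$\sup_{y^*\in T(y,\lambda)\setminus\{0\}}\langle y^*,z-y\rangle\le\liminf_n\ \sup_{y_n^*\in T(y_n,\lambda_n)\setminus\{0\}}\langle y_n^*,z_n-y_n\rangle.\tag{2}$$

*iv) $K(\mu_n)$ Mosco converges to $K(\mu)$ whenever $\mu_n\to\mu$.*

*Then $S^*$ is closed.*

**Proof.** Let $(\lambda_n,\mu_n,x_n)\to(\lambda,\mu,x)$ with $x_n\in S^*(\lambda_n,\mu_n)$. Thus $x_n$ minimizes some $x_n^*\in T(x_n,\lambda_n)\setminus\{0\}$ over $K(\mu_n)$. By iv), $x\in K(\mu)$. Take $V$ and $\Phi$ at $x$ from ii), and suppose that $x\notin S^*(\lambda,\mu)$.

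*Step 1: one direction.* Each $a\in\Phi(x)$ is negative somewhere on $K(\mu)-x$, hence, by density, somewhere on $\operatorname{int}(K(\mu))-x$. Lemma 3.1 gives $y\in\operatorname{int}(K(\mu))$ with
$$\max_{a\in\Phi(x)}\langle a,y-x\rangle<0.\tag{3}$$

*Step 2: one point.* By (1), we may slide $y$ towards $x$ so that $y\in V$. By (3) and upper sign-continuity, there are $u\in\,]x,y[\,\subset\operatorname{int}(K(\mu))$ and $u^*\in\Phi(u)\subset T(u,\lambda)\setminus\{0\}$ with $\langle u^*,y-x\rangle<0$. Equivalently,
$$\langle u^*,x-u\rangle>0.\tag{4}$$

*Step 3: one nearby problem.* Since $\operatorname{int}(K(\mu_n))$ is dense in $K(\mu_n)$, iv) provides $u_n\in\operatorname{int}(K(\mu_n))$ with $u_n\to u$. Apply (2) with $y_n=u_n$ and $z_n=x_n$. By (4), for large $n$ there is $u_n^*\in T(u_n,\lambda_n)$ with
$$\langle u_n^*,x_n-u_n\rangle>0.\tag{5}$$
Quasimonotonicity gives $\langle x_n^*,x_n-u_n\rangle\ge0$. So the linear functional $x_n^*$ also attains its minimum over $K(\mu_n)$ at the interior point $u_n$. Hence $x_n^*=0$, a contradiction. $\square$

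**Remark 4.2.** The proof does not use the completeness of $X$. In the first half of Mosco convergence it uses only norm limits.

A refinement in [1, Remark 4.3 a)] allows $\Phi$ to have nonconvex values. It concerns the set $S^*_{w,int}(\lambda,\mu)$ of those $x\in K(\mu)$ such that, for each $y\in\operatorname{int}(K(\mu))$, some $x^*\in T(x,\lambda)\setminus\{0\}$ satisfies $\langle x^*,y-x\rangle\ge0$. As in the proof given there, $\Phi$ is assumed to exist at every point of $K(\mu)$. This refinement does not even need Lemma 3.1.

**Proposition 4.3.** *Assume i)–iv), except that the values of the maps $\Phi$ in ii) need not be convex. Then $S^*_{w,int}$ is closed.*

**Proof.** Let $(\lambda_n,\mu_n,x_n)\to(\lambda,\mu,x)$ with $x_n\in S^*_{w,int}(\lambda_n,\mu_n)$. Again $x\in K(\mu)$. If $x\notin S^*_{w,int}(\lambda,\mu)$, the definition itself gives $y\in\operatorname{int}(K(\mu))$ satisfying (3). Step 2 then gives (4).

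Choose $u_n\in\operatorname{int}(K(\mu_n))$ with $u_n\to u$, and then $x_n^*\in T(x_n,\lambda_n)\setminus\{0\}$ with $\langle x_n^*,u_n-x_n\rangle\ge0$. Since $x_n^*\ne0$, we can move $u_n$ by less than $1/n$ within $\operatorname{int}(K(\mu_n))$ to make this inequality strict. For these points, (2) and (4) still give (5) for large $n$. The two strict inequalities contradict quasimonotonicity. $\square$

We also recover [1, Corollary 4.4].

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, if $\bigcup_{\mu\in U}K(\mu)$ is compact (so that $X$ is finite-dimensional), then $S^*$ is upper semicontinuous.*

**Proof.** Otherwise there are an open set $O\supset S^*(\lambda,\mu)$, parameters $(\lambda_n,\mu_n)\to(\lambda,\mu)$ and points $x_n\in S^*(\lambda_n,\mu_n)\setminus O$. These points have a cluster point outside $O$. By Theorem 4.1 it lies in $S^*(\lambda,\mu)$, which is impossible. $\square$

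### 4.2. Lower semicontinuity

A point $u\in K(\mu)$ is a *strict solution* of $(P_{\lambda,\mu})$ if some $u^*\in T(u,\lambda)$ satisfies $\langle u^*,x-u\rangle>0$ for all $x\in K(\mu)\setminus\{u\}$. This is exactly inequality (4). Thus Step 3 alone proves the lower semicontinuity theorem [1, Theorem 4.5].

**Theorem 4.5.** *Let $X=\mathbb R^k$, and let $\mathcal V_0$ and $\mathcal U_0$ be neighbourhoods of $\lambda_0$ and $\mu_0$. Assume the following.*

*a) For $(\lambda,\mu)\in\mathcal V_0\times\mathcal U_0$, the operator $T(\cdot,\lambda)$ is quasimonotone, and the sets $\operatorname{int}(K(\mu))$ and $S^*(\lambda,\mu)$ are nonempty.*

*b) The set $\bigcup_{\mu\in\mathcal U_0}K(\mu)$ is compact.*

*c) If $\mu_n\to\mu_0$, then all cluster points of sequences $x_n\in K(\mu_n)$ lie in $K(\mu_0)$, and $\operatorname{dist}(u,\operatorname{int}(K(\mu_n)))\to0$ for all $u\in K(\mu_0)$.*

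*d) Condition iii) holds at $(\lambda,\mu)=(\lambda_0,\mu_0)$, with the limit $y$ allowed to be any point of $K(\mu_0)$.*

*e) Every element of $S^*(\lambda_0,\mu_0)$ is a strict solution.*

*Then $S^*$ is lower semicontinuous at $(\lambda_0,\mu_0)$.*

**Proof.** Let $u\in S^*(\lambda_0,\mu_0)$, with $u^*$ as in the definition of a strict solution. Let $(\lambda_n,\mu_n)\to(\lambda_0,\mu_0)$, and choose $x_n\in S^*(\lambda_n,\mu_n)$ for large $n$. It suffices to show that $x_n\to u$.

If not, then by b) and c) a subsequence converges to some $x\in K(\mu_0)\setminus\{u\}$. So (4) holds, and in particular $u^*\neq0$. Condition c) provides $u_n\in\operatorname{int}(K(\mu_n))$ with $u_n\to u$. The rest of Step 3 uses no convexity and, with d) in place of iii), gives a contradiction. $\square$

## 5. Application to a theorem of the alternative

Apart from the finite subcover, Lemma 3.1 amounts to the following form of Ville's theorem [12], applied to $M=\{(\langle a,v_i\rangle)_{i\le m}:a\in A\}$.

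> If $M\subset\mathbb R^m$ is nonempty, compact, convex and disjoint from $\mathbb R^m_+$, then some $w\in\mathbb R^m_+$ satisfies $\langle c,w\rangle<0$ for all $c\in M$.

Conversely, this statement is a special case of Theorem 4.1, even with data that do not depend on the parameters. Suppose that no such $w$ exists, so that $\max_{c\in M}\langle c,w\rangle\ge0$ for all $w\in\mathbb R^m_+$. Put $e=(1,\dots,1)$ and
$$X=\mathbb R^m\times\mathbb R,\qquad K=\mathbb R^m_+\times\mathbb R,\qquad T(0)=M\times\{0\},\qquad T(p)=\{(e,0)\}\ \text{ for }p\ne0.$$

Conditions i) and iv) are clear, and iii) holds because $T$ is constant on $\operatorname{int}(K)$. The operator is quasimonotone on $K$, because it is constant away from the origin and $(e,0)$ is nonnegative on $K$. Its values are convex and compact and do not contain $0$. The implication defining upper sign-continuity holds at $p\neq0$ by local constancy, and at $0$ by our supposition. So ii) holds with $\Phi=T$.

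The points $(0,1/n)$ are star-solutions, so by Theorem 4.1 the origin is one too. Hence some $c\in M$ is nonnegative on $\mathbb R^m_+$. This means $c\in\mathbb R^m_+$, a contradiction.

Every proof of Theorem 4.1 therefore also proves Ville's theorem. That theorem is the only separation result used in the proof above.
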